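\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\re}{\operatorname{Re}}

\title{Very Strong, Mixed and Strong Interference in $K$-User Channels with Finite Inputs: When Interference Must Be Decoded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Abhinav and Rajan \cite{AR} found the capacity region of the $K$-user Discrete Memoryless Interference Channel (DMIC) in which each receiver has one strong interferer and all the others are very strong. Their conditions are sufficient ones. We give conditions that are also necessary. For every $K$, all alphabet sizes and almost every DMIC, interference does not reduce capacity if and only if decoding all of it first achieves the interference-free region. This is a single-letter test. We also determine exactly when the mixed strong-very strong region is the capacity region for a fixed input distribution. This is done for almost every DMIC with large enough output alphabets, provided no user is the designated strong interferer at two receivers. Both results hold for the Gaussian Interference Channel (GIC) with finite constellations, for almost all gains and at every SNR. For that channel, a condition on Euclidean distances further yields the capacity region on open sets of gains where no link is very strong. In the symmetric 3-user GIC with rotated PAM and real cross gain at least one, this condition is necessary and sufficient for every reliable code to have vanishing equivocation rate at every receiver.
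\end{abstract}

\section{INTRODUCTION}
Carleial \cite{Car} showed that very strong interference costs nothing in the 2-user Gaussian Interference Channel (GIC), since it can be decoded and removed. Sato \cite{Sa78} gave a corresponding condition for the Discrete Memoryless Interference Channel (DMIC) and remarked that it might not be necessary. It was relaxed in \cite{XCC} to a condition on the optimal input distributions only, which is again a sufficient condition. Under strong interference, the 2-user capacity region is that of the compound multiple access channel (MAC) \cite{Sa81,HK,CoE}. Finite constellations were studied in this regime in \cite{KnS,AbR}.

For $K$ users, sufficient conditions based on decoding all the interferers appear in \cite{SVP}. Lattice codes \cite{SJVJ} and coset codes \cite{PSP} can remove aligned interference without decoding the individual messages, so such conditions are not necessary on every channel. A $K$-user strong interference regime was given in \cite{Far}. For the GIC it is verified there by requiring gain vectors to be proportional.

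Our starting point is the mixed strong-very strong regime, introduced for the 3-user GIC in \cite{ChS} and carried over to the $K$-user DMIC in \cite{AR}. That work leaves three questions. Is it necessary to decode the very strong interferers? What happens with finite constellations? Can a receiver have several interferers that are merely strong? Our results on these questions are arranged as follows.
\begin{itemize}
\item Under a regularity condition, a receiver that meets one of the outer bounds of \cite{AR} with equality must decode every user, whatever the code (Theorem \ref{thm1} in Section \ref{sec3}).
\item For almost every DMIC, we obtain a necessary and sufficient single-letter condition for interference not to reduce capacity (Theorem \ref{thm2}). This answers Sato's question outside a null set, for all $K\geq2$.
\item We obtain the exact mixed regime for a fixed input distribution and distinct strong interferers, on almost every DMIC with large enough output alphabets (Theorem \ref{thm3}).
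\item Both characterizations hold for the GIC with finite constellations, for almost all gains (Corollary \ref{cor1} in Section \ref{sec4}).
\item For finite constellations, a distance condition gives the capacity region with any number of strong interferers, at every SNR (Theorem \ref{thm4} and Corollary \ref{cor2} in Section \ref{sec5}). For the symmetric 3-user GIC with rotated PAM and real cross gain at least one, it determines exactly when all reliable codes are decoded by all receivers (Theorem \ref{thm5}).
\end{itemize}

The closest precedents for Theorem \ref{thm1} are the corner-point results for 2-user additive channels in \cite{BPS,PoW}. Our proof keeps the terms that a standard converse discards and asks when they vanish. El Gamal, Gohari and Nair \cite{EGN} used this strategy for generic relay channels. Section \ref{sec5} rests on a concavity result of Payar\'o and Palomar \cite{PaP} and on the entropic Kneser--Poulsen inequality of Aishwarya and Li \cite{AiL}. Rotation as a means to unique decodability is taken from \cite{HaR}.

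\textit{\textbf{Notations:}} For a set $S$ of users, $\bar S$ is its complement, $X_S=(X_i)_{i\in S}$ and $R(S)=\sum_{i\in S}R_i$. We write $X$ for the tuple of all inputs and $\overline{X_j}$ for all inputs except $X_j$. The index $t$ denotes time. $H$ denotes entropy, taken as differential entropy in continuous coordinates, and $H_2$ is the binary entropy function. Logarithms are to base 2.

\section{CHANNEL MODEL}
\label{sec2}
There are $K\geq2$ users. User-$i$ has a finite alphabet $\cX_i$ with $|\cX_i|\geq2$, and Receiver-$j$ observes the output of a memoryless channel $W_j(y|x)$.

In a DMIC the output alphabets are finite, with $|\cY_j|\geq2$. ``Almost every DMIC'' refers to Lebesgue measure on $(W_1,\dots,W_K)$, so we assume throughout that all $W_j(y|x)>0$. In a GIC, $\cX_i\subset\mathbb{C}$ and
\begin{equation*}
Y_j=\sum_{i=1}^K h_{ij}X_i+N_j,\quad h_{jj}=1,\quad N_j\sim\mathcal{CN}(0,\sigma^2).
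\end{equation*}

Messages are independent and uniform, and encoders are deterministic. A sequence of codes is \emph{reliable} if its average error probability tends to zero. The capacity region $\cC$ is the closed set of rate tuples $R$ achieved by reliable sequences. By Fano's inequality, such a sequence satisfies
\begin{equation}
\label{fano}
H(X_i^n|Y_i^n)=o(n),\qquad H(X_i^n)\geq nR_i-o(n).
\end{equation}

Let $p_t$ be the distribution of the inputs at time $t$. It is a product distribution. After passing to a subsequence, the empirical distribution of $p_1,\dots,p_n$ converges weakly to the law of a random product distribution $Q$. We call $Q$ the \emph{profile} of the codes and use it as a time-sharing variable. Put
\begin{equation*}
f_j(S)=I[X_S;Y_j|X_{\bar S},Q].
\end{equation*}
Memorylessness and continuity give
\begin{align}
\nonumber
I[X_S^n;Y_j^n|X_{\bar S}^n]&\leq\sum_t I[X_{S,t};Y_{jt}|X_{\bar S,t}]\\
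\label{single}
&=nf_j(S)+o(n).
\end{align}
We say that Receiver-$j$ \emph{decodes all users} if $H(X^n|Y_j^n)=o(n)$. In that case (\ref{fano}) and (\ref{single}) imply
\begin{equation}
\label{mac}
R(S)\leq f_j(S)\quad\text{for all }S.
\end{equation}
By Carath\'eodory's theorem, $Q$ can be replaced by a variable with at most $K2^K$ values without changing any $f_j(S)$.

For a product distribution $p$ of full support, $\cC(p)$ is the set of tuples achieved with the constant profile $Q=p$. For a GIC and uniform $p$, this is the Constellation Constrained (CC) capacity region.

Random coding with simultaneous non-unique decoding \cite{EGK,BEK} achieves every $R$ with
\begin{equation}
\label{snd}
R(S)\leq f_j(S)\quad\text{for all }S\text{ and all }j\in S.
\end{equation}
If $Q=p$ and all $f_j(\{j\})>0$, these tuples lie in $\cC(p)$. Indeed, random codebooks of positive rate drawn from $p$ have profile $p$, and boundary points follow by a diagonal argument.

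\section{$K$-USER DMIC WITH VERY STRONG OR MIXED STRONG-VERY STRONG INTERFERENCE}
\label{sec3}
As in \cite{AR}, User-$l$ is \emph{strong} at Receiver-$j$ of a DMIC if
\begin{equation}
\label{strong}
I[X_l;Y_l|\overline{X_l}]\leq I[X_l;Y_j|\overline{X_l}]
\end{equation}
for all product distributions. In a GIC, strong means $|h_{lj}|\geq1$. Everything up to and including Theorem \ref{thm1} applies to both models.

Fix $j$. Let $D$ be either $\{j\}$, or $\{j,l\}$ with User-$l$ strong at Receiver-$j$. Write $B=X_{\bar D}$ for the remaining inputs and $Y=Y_j$. For a product distribution $p$, let
\begin{equation*}
W^p(y|b)=\sum_{x_D}p(x_D)W_j(y|x_D,b).
\end{equation*}

\begin{definition}
Receiver-$j$ is \emph{regular} for $(D,p)$ if $B$ is constant under every joint input distribution $\mu$ that vanishes wherever $p$ does and satisfies the following:
\begin{enumerate}
\item[(i)] the law of $Y$ given $B=b$ is $W^p(\cdot|b)$ whenever $\mu(b)>0$;
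\item[(ii)] $X_j$ and $B$ are conditionally independent given $Y$.
\end{enumerate}
\end{definition}

Lemmas \ref{lemma3} and \ref{lemma4} will show that regularity is typical. We first need two other lemmas.

\begin{lemma}[\cite{CoE}, {\cite[Lemma 1]{AR}}]
\label{lemma1}
If User-$l$ is strong at Receiver-$j$, then for independent input sequences
$I[X_l^n;Y_l^n|\overline{X_l}^n]\leq I[X_l^n;Y_j^n|\overline{X_l}^n]$.
\end{lemma}

For the GIC, Lemma \ref{lemma1} is the data processing inequality.

\begin{lemma}
\label{lemma2}
Let $U_t=(B^{t-1},Y_{t+1}^n)$. Every code satisfies
\begin{multline}
\label{slack}
\sum_t\big(I[U_t;Y_t|B_t]+I[X_{jt};B_t|U_t,Y_t]\big)\\
\leq\sum_tH(Y_t|B_t)-H(Y^n|B^n)+H(X_j^n|Y^n).
\end{multline}
\end{lemma}
\begin{IEEEproof}
We use Csisz\'ar's telescoping argument. Since $(U_t,B_t)$ and $(U_{t+1},Y_{t+1})$ consist of the same variables,
\begin{align}
\nonumber
&H(B^n|Y^n)-H(Y^n|B^n)=H(B^n)-H(Y^n)\\
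\nonumber
&\quad=\sum_t\big(H(U_t,B_t)-H(U_t,Y_t)\big)\\
\label{tele}
&\quad=\sum_t\big(H(B_t|U_t,Y_t)-H(Y_t|U_t,B_t)\big).
\end{align}
Denote the right side of (\ref{slack}) by $\Gamma$. Then
\begin{align*}
\Gamma&\stackrel{(a)}{\geq}\sum_tH(Y_t|B_t)-H(Y^n|B^n)\\
&\qquad+H(B^n|Y^n)-H(B^n|Y^n,X_j^n)\\
&\stackrel{(b)}{=}\sum_t\big(I[U_t;Y_t|B_t]+H(B_t|U_t,Y_t)\big)\\
&\qquad-H(B^n|Y^n,X_j^n)\\
&\stackrel{(c)}{\geq}\sum_t\big(I[U_t;Y_t|B_t]+I[X_{jt};B_t|U_t,Y_t]\big).
\end{align*}
Step $(a)$ uses $H(X_j^n|Y^n)\geq I[X_j^n;B^n|Y^n]$, and $(b)$ is (\ref{tele}). Step $(c)$ uses $H(B^n|Y^n,X_j^n)\leq\sum_tH(B_t|U_t,Y_t,X_{jt})$.
\end{IEEEproof}

\begin{theorem}
\label{thm1}
A reliable sequence with rates $R$ and profile $Q$ satisfies $R(D)\leq f_j(D)$. Suppose that equality holds and that Receiver-$j$ is almost surely regular for $(D,Q)$. Then Receiver-$j$ decodes all users, and so (\ref{mac}) holds.
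\end{theorem}
\begin{IEEEproof}
By (\ref{fano}) and Lemma \ref{lemma1}, $H(X_D^n|Y^n,B^n)=o(n)$. Hence
\begin{equation*}
nR(D)-o(n)\leq I[X_D^n;Y^n|B^n]\leq nf_j(D)+o(n),
\end{equation*}
which gives the bound. If $R(D)=f_j(D)$, the slack in (\ref{single}) for $S=D$ is $o(n)$. That slack equals $\sum_tH(Y_t|B_t)-H(Y^n|B^n)$. With (\ref{fano}), this shows that the right side of (\ref{slack}) is $o(n)$.

For a product distribution $p$ and any input distribution $\mu$, define $\Psi(\mu)=H_\mu(B|Y)$ and
\begin{multline*}
\Phi(p,\mu)=\sum_b\mu(b)\,\mathrm{KL}\big(P^\mu_{Y|B=b}\,\|\,W^p(\cdot|b)\big)\\
+I_\mu[X_j;B|Y].
\end{multline*}
Then $\Phi\geq0$, with equality exactly when (i) and (ii) hold. Both functions are continuous on their compact domains. For a DMIC this follows from $W_j>0$. For a GIC it follows by dominated convergence, because $|\log(W_j(y|x)/W_j(y|x'))|$ is at most a constant times $1+|y|$.

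Let $\mu_t$ be the conditional distribution of the inputs at time $t$ given $U_t$. Given those inputs, $Y_t$ is independent of $U_t$. So if $\tau$ is a uniformly chosen time, the left side of (\ref{slack}) is $n\mathbb{E}\Phi(p_\tau,\mu_\tau)$. Also
\begin{equation}
\label{psi}
H(B^n|Y^n)\leq\sum_tH(B_t|U_t,Y_t)=n\mathbb{E}\Psi(\mu_\tau).
\end{equation}

Let $(Q,\mu)$ be any subsequential limit in law of $(p_\tau,\mu_\tau)$. Then $\Phi(Q,\mu)=0$ almost surely. Testing $\mathbb{E}\mu_t=p_t$ against continuous functions of $p_t$ gives $\mathbb{E}[\mu|Q]=Q$, so $\mu$ almost surely vanishes wherever $Q$ does. By regularity, $B$ is constant under $\mu$, and $\Psi(\mu)=0$.

This holds for every subsequential limit, so (\ref{psi}) gives $H(B^n|Y^n)=o(n)$. Adding $H(X_D^n|Y^n,B^n)=o(n)$ completes the proof.
\end{IEEEproof}

The optimal input distribution depends on the channel, so regularity for each fixed $p$ would not be enough to characterize $\cC$. Part (b) of the next lemma deals with this. For $\lambda\in(0,\infty)^K$, let
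\begin{equation*}
c_j(p)=I_p[X_j;Y_j|\overline{X_j}],\qquad F_\lambda(p)=\sum_j\lambda_jc_j(p).
\end{equation*}

\begin{lemma}
\label{lemma3}
(a) Fix $p$ of full support. In almost every DMIC, each Receiver-$j$ is regular for $(\{j\},p)$. It is also regular for $(\{j,l\},p)$ if $|\cY_j|\geq|\cX_j||\cX_l|$.

(b) In almost every DMIC, the following holds for almost every $\lambda$. If $p$ maximizes $F_\lambda$ over product distributions and $X_j$ is not constant under $p$, then Receiver-$j$ is regular for $(\{j\},p)$.
\end{lemma}
\begin{IEEEproof}
First let $D=\{j\}$, and consider two conditions.
\begin{enumerate}
\item[(R1)] For all $u\neq u'$ in $\cX_j$ and all $b\neq b'$, the ratio
\begin{equation*}
\frac{W_j(y|u,b)\,W_j(y|u',b')}{W_j(y|u,b')\,W_j(y|u',b)}
\end{equation*}
is not constant in $y$.
\item[(R2)] $W_j(\cdot|u,b)\neq W^p(\cdot|b)$ whenever $p(u,b)>0$.
\end{enumerate}
Together they imply regularity. By (ii), the matrix $\mu(u,b)W_j(y|u,b)$ has rank one for each $y$, so the support of $\mu$ is a rectangle. Suppose it contains two values of $b$. If it contains two values of $u$, the ratio in (R1) is determined by $\mu$ and is constant in $y$. If it contains only one, then (i) contradicts (R2).

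Condition (R1) fails only within the zero set of a nonzero polynomial. For fixed $p$ of full support, the same is true of (R2). This proves the first part of (a).

Now let $D=\{j,l\}$ and $|\cY_j|\geq|\cX_j||\cX_l|$. Almost everywhere, for each $b$, the rows $W_j(\cdot|x_D,b)$ are linearly independent. Then (i) forces $\mu(x_D|b)=p(x_D)$. Put $V_y(u,b)=\sum_{x_l}p(x_l)W_j(y|u,x_l,b)$. If $b\neq b'$ both have positive probability, (ii) gives
\begin{equation}
\label{minor}
V_y(u,b)V_y(u',b')=V_y(u,b')V_y(u',b)
\end{equation}
for all $y$ and $u\neq u'$. The four entries can be varied independently, so (\ref{minor}) holds only on a null set. This completes (a).

For (b), fix $\lambda,j,u,b$ and every row of the channel except $w=W_j(\cdot|u,b)$. Write $F_\lambda(p;w)$ to show the dependence on $w$, and let $\varphi(w)=\max_pF_\lambda(p;w)$. Call $w$ \emph{bad} if some maximizer $p$ has $X_j$ nonconstant, $p(u,b)>0$ and $w=W^p(\cdot|b)$. We show that at most one $w$ is bad.

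Let $w$ be bad with witness $p$, and let $E$ be the indicator of $\{X_j=u\}$. We have
\begin{equation*}
I[X_j;Y|B=b]=I[E;Y|B=b]+I[X_j;Y|E,B=b],
\end{equation*}
and the last term does not involve the free row. So $F_\lambda(p;w')$ depends on $w'$ only through $\lambda_jp(b)I[E;Y|B=b]$. This term is zero when $w'$ is the $p$-weighted mean of the other rows $W_j(\cdot|u',b)$, that is, when $w'=w$. Otherwise it is positive. Hence, for all $w'\neq w$,
\begin{equation*}
\varphi(w')\geq F_\lambda(p;w')>F_\lambda(p;w)=\varphi(w).
\end{equation*}
A bad $w$ is therefore the unique minimizer of $\varphi$.

The set of pairs (channel, $\lambda$) with a bad row is $\sigma$-compact, and hence measurable. By Fubini's theorem it is null. Outside it, (R2) holds at every maximizer with $X_j$ nonconstant, which proves (b).
\end{IEEEproof}

We now treat the two regimes in turn.

\textbf{Case 1 (very strong interference):} Let $\cG$ be the set of $R\geq0$ such that, for some time-sharing variable $Q$ and conditionally independent inputs,
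\begin{equation}
\label{box}
R_j\leq I[X_j;Y_j|\overline{X_j},Q]
\end{equation}
for all $j$. This is the interference-free region. By (\ref{fano}) and (\ref{single}), $\cC\subseteq\cG$.

Let $\cV$ be the closed convex hull of those $R\geq0$ for which $Q$ and the inputs can be chosen so that every $j$ with $R_j>0$ satisfies both (\ref{box}) and
\begin{equation}
\label{first}
R(S)\leq I[X_S;Y_j|X_{\bar S\setminus\{j\}},Q]\quad\text{for all }S\not\ni j.
\end{equation}

\begin{theorem}
\label{thm2}
For any $K\geq2$, any alphabet sizes and almost every DMIC, $\cC=\cG$ if and only if $\cV=\cG$. Moreover, for almost every $\lambda$, the maximizer of $\lambda\cdot R$ over $\cG$ is achievable if and only if it lies in $\cV$.
\end{theorem}
\begin{IEEEproof}
\textit{Converse:} The set $\cG$ is compact and convex, so its support function is differentiable almost everywhere. Thus for almost every $\lambda$ the maximizer $R$ is unique and the conclusion of Lemma \ref{lemma3}(b) holds. Note that $\lambda\cdot R=\max_pF_\lambda(p)$.

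Suppose $R$ is achieved with profile $Q$. Then $R_j\leq\mathbb{E}c_j(Q)$ for all $j$, so $Q$ almost surely maximizes $F_\lambda$. The tuple $(c_j(Q))_j$ lies in $\cG$, so uniqueness gives $c_j(Q)=R_j$ almost surely. In particular $R_j=f_j(\{j\})$.

If $R_j>0$, then $X_j$ is almost surely nonconstant under $Q$, and Receiver-$j$ is regular for $(\{j\},Q)$. Theorem \ref{thm1} gives $R(S)+R_j\leq f_j(S\cup\{j\})$ for $S\not\ni j$. Subtracting $R_j=f_j(\{j\})$ and using the chain rule gives (\ref{first}). Hence $R\in\cV$.

If $\cC=\cG$, it follows that the support functions of $\cV$ and $\cG$ agree on a dense set of positive $\lambda$. Both sets are compact, convex and closed under decreasing rates, so they coincide.

\textit{Achievability:} Use random codebooks with coded time-sharing, with a single codeword for each user of rate zero. A receiver with $R_j>0$ first decodes the other users as in a MAC, treating its own signal as noise. It then decodes its own message. By (\ref{first}) and (\ref{box}), both steps succeed at rates $(1-\epsilon)R$. Hence $\cV\subseteq\cC\subseteq\cG$.
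\end{IEEEproof}

Both outcomes of the test occur on open sets. Consider channels close to one in which each $Y_j$ is a slightly noisy copy of $\overline{X_j}$. There $I[X_i;Y_j]$, $i\neq j$, is at least a fixed multiple of $1-\max_{x_i}p(x_i)$, while $c_i(p)$ is at most a small multiple of it, so $\cV=\cG$. If instead each $Y_j$ is close to a copy of $X_j$, then $\cV$ is close to the time-division region and $\cV\neq\cG$.

\textbf{Case 2 (mixed interference):} Fix $p$ of full support and take $Q=p$. For each $j$, let $D_j$ be either $\{j\}$, or $\{j,l_j\}$ with User-$l_j$ strong at Receiver-$j$. No strength condition is imposed on the other links. The region of \cite[Theorem 3]{AR} is
\begin{equation*}
\cO=\{R\geq0:R_j\leq f_j(\{j\}),\ R(D_j)\leq f_j(D_j)\ \forall j\}.
\end{equation*}
By Theorem \ref{thm1}, $\cC(p)\subseteq\cO$.

\begin{theorem}
\label{thm3}
Suppose the $l_j$ are distinct and each Receiver-$j$ is regular for $(\{j\},p)$ and $(D_j,p)$. Then $\cC(p)=\cO$ if and only if
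\begin{equation}
\label{lp}
\max_{R\in\cO}R(S)\leq f_j(S)\quad\text{for all }S\text{ and all }j\in S.
\end{equation}
The regularity assumption holds for almost every DMIC with $|\cY_j|\geq\prod_{i\in D_j}|\cX_i|$ for all $j$.
\end{theorem}
\begin{IEEEproof}
The last statement is Lemma \ref{lemma3}(a).

\textit{Converse:} Assume $\cC(p)=\cO$ and fix $j\in S$. Among the maximizers of $R(S)$ over $\cO$ that vanish outside $S$, choose one with the largest $R_j$. We claim that one of the constraints of Receiver-$j$ in $\cO$ is tight.

Suppose not. As the strong interferers are distinct, $R_j$ appears in at most one further constraint, namely $R_k+R_j\leq f_k(\{k,j\})$ with $l_k=j$. This constraint must exist and be tight, since otherwise $R_j$ could be increased. If $R_k>0$, then $k\in S$, and moving a little rate from $R_k$ to $R_j$ contradicts the choice of $R$. If $R_k=0$, then by (\ref{strong}),
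\begin{equation*}
R_j=f_k(\{k,j\})\geq f_k(\{j\})\geq f_j(\{j\}),
\end{equation*}
which is again a contradiction. This proves the claim.

Since $R\in\cC(p)$, Theorem \ref{thm1} applies and gives $R(S)\leq f_j(S)$.

\textit{Achievability:} Regularity implies $f_j(\{j\})>0$, since otherwise $\mu=p$ would satisfy (i) and (ii). By (\ref{lp}), every point of $\cO$ satisfies (\ref{snd}).
\end{IEEEproof}

\section{$K$-USER GIC WITH FINITE CONSTELLATIONS}
\label{sec4}
In a GIC the ratio in (R1) is always constant, so regularity needs a separate proof. Let $\Delta_i=\cX_i-\cX_i$ be the set of differences. For all $j$, all $l\neq j$ and all $d\in\prod_i\Delta_i$, we require
\begin{align}
\label{g1}
&\re\Big[d_j^*\sum_{i\neq j}h_{ij}d_i\Big]\neq0\ \text{ if }d_j\neq0,\ (d_i)_{i\neq j}\neq0,\\
\label{g2}
&d_j+h_{lj}d_l\neq0\ \text{ if }(d_j,d_l)\neq0.
\end{align}
These conditions exclude finitely many proper real affine subspaces of the space of cross gains. They do not involve $\sigma^2$.

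\begin{lemma}
\label{lemma4}
Under (\ref{g1}) and (\ref{g2}), Receiver-$j$ is regular for $(\{j\},p)$ and $(\{j,l\},p)$ whenever $X_j$ is not constant under $p$.
\end{lemma}
\begin{IEEEproof}
Convolution with a Gaussian is injective, so (i) determines the law of $\sum_{i\in D}h_{ij}X_i$ given $B=b$. By (\ref{g2}), $\mu(x_D|b)=p(x_D)$.

Let $g$ be the density of $N_j$ if $D=\{j\}$, and of $h_{lj}X_l+N_j$ otherwise. Let $\beta(b)=\sum_{i\notin D}h_{ij}b_i$. Suppose $b\neq b'$ have positive probability under $\mu$, and take $u\neq u'$ in the support of $X_j$. By (ii) and continuity, (\ref{minor}) holds for all $y$, with $V_y(u,b)=g(y-u-\beta(b))$. Put $\psi=\ln g$, $d=u-u'$ and $e=\beta(b)-\beta(b')$. Then, for all $y$,
\begin{equation*}
\psi(y+d+e)-\psi(y+d)-\psi(y+e)+\psi(y)=0.
\end{equation*}
Summing over $y=rd+se$ with $0\leq r,s<m$ gives
\begin{equation*}
\psi(md+me)-\psi(md)-\psi(me)+\psi(0)=0.
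\end{equation*}
Since $\psi(y)=-|y|^2/\sigma^2+O(1+|y|)$, the left side equals $-2m^2\re[d^*e]/\sigma^2+O(m)$. Letting $m\to\infty$ gives $\re[d^*e]=0$, which contradicts (\ref{g1}).
\end{IEEEproof}

\begin{corollary}
\label{cor1}
For a GIC with finite constellations satisfying (\ref{g1}) and (\ref{g2}), the conclusions of Theorem \ref{thm2} and (for distinct $l_j$) of Theorem \ref{thm3} hold at every $\sigma^2$. In particular, all users can attain their single-user CC capacities together if and only if, with uniform inputs,
\begin{equation}
\label{cc}
\sum_{i\in S}I[X_i;X_i+N_i]\leq I\Big[X_S;\sum_{i\in S}h_{ij}X_i+X_j+N_j\Big]
\end{equation}
for all $S$ and all $j\notin S$.
\end{corollary}
\begin{IEEEproof}
Use Lemma \ref{lemma4} in place of Lemma \ref{lemma3}. When all $D_j=\{j\}$, the region $\cO$ is a box, and the chain rule turns (\ref{lp}) into (\ref{cc}).
\end{IEEEproof}

\section{EXTENSION TO SEVERAL STRONG INTERFERERS}
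\label{sec5}
Say that a GIC has \emph{Sato's property} if, for every reliable sequence of codes, every receiver decodes all users. The classical proof of this property lets one receiver simulate another. With two or more interferers still unknown, that requires proportional gains. We show that it is enough for a receiver to see larger distances than an \emph{average} of other receivers.

Let $M$ be a random variable with finitely many values. For a map $g$ into a complex vector space, put $e(g)=H(M|g(M)+N)$, where $N$ has independent $\mathcal{CN}(0,\sigma^2)$ entries. The next lemma combines \cite{AiL} and \cite{PaP}.

\begin{lemma}
\label{lemma5}
Let $\alpha_1,\dots,\alpha_m\geq0$ have sum one. If, for all $u,v$,
\begin{equation*}
\|g_0(u)-g_0(v)\|^2\geq\sum_{k=1}^m\alpha_k\|g_k(u)-g_k(v)\|^2,
\end{equation*}
then $e(g_0)\leq\sum_k\alpha_ke(g_k)$.
\end{lemma}
\begin{IEEEproof}
Let $J(s_0,\dots,s_m)$ be the mutual information between $M$ and the outputs $\sqrt{s_k}\,g_k(M)+N^{(k)}$, $0\leq k\leq m$, with independent noises. We use two known facts.

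First, the mutual information of parallel Gaussian channels is jointly concave in their SNRs, for any joint input distribution of finite variance \cite[Sec. IV]{PaP}. Hence $J(0,\alpha)\geq\sum_k\alpha_k(H(M)-e(g_k))$.

Second, $\partial J/\partial s_k$ is $(\log e)/\sigma^2$ times the minimum mean-square error of $g_k(M)$ given all the outputs \cite{GSV}. That error is $\frac12\mathbb{E}\|g_k(M)-g_k(M')\|^2$, where $M'$ is a conditionally independent copy of $M$ given the outputs. By the hypothesis, $J$ is nondecreasing along the segment from $(0,\alpha)$ to $(1,0,\dots,0)$. Hence $H(M)-e(g_0)\geq J(0,\alpha)$.
\end{IEEEproof}

For a nonempty set $T$ of users, let $\mathcal{F}(T)$ be the convex hull of the following quadratic forms in $(d_i)_{i\in T}$:
\begin{align}
\label{form1}
&\Big|\sum_{i\in T}h_{ik}d_i\Big|^2,\qquad k\in T,\\
\label{form2}
&\sum_{r=1}^{|T|}\Big|d_{i_r}+\sum_{s<r}\gamma_{rs}d_{i_s}\Big|^2.
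\end{align}
In (\ref{form2}), the ordering $i_1,i_2,\dots$ of $T$ and the numbers $\gamma_{rs}\in\mathbb{C}$ are arbitrary. The forms (\ref{form1}) are the squared distances at the actual receivers. The forms (\ref{form2}) are those at virtual receivers that can decode successively.

\begin{theorem}
\label{thm4}
Consider a GIC with finite constellations. Suppose that for every $j$ and every nonempty $T\not\ni j$ there is $q\in\mathcal{F}(T)$ with
\begin{equation}
\label{dist}
\Big|\sum_{i\in T}h_{ij}d_i\Big|^2\geq q(d)\quad\text{for all }d\in\prod_{i\in T}\Delta_i.
\end{equation}
Then Sato's property holds at every $\sigma^2$. The capacity region $\cC$ is the union, over $Q$ and conditionally independent inputs, of the regions
\begin{equation}
\label{cmac}
R(S)\leq\min_jI[X_S;Y_j|X_{\bar S},Q]\quad\text{for all }S,
\end{equation}
and $\cC(p)$ is given by (\ref{cmac}) with $Q=p$.
\end{theorem}
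\begin{IEEEproof}
\textit{Converse:} Fix a reliable sequence and let
\begin{equation*}
E_j(T)=H(X_T^n|Y_j^n,X_{\bar T}^n).
\end{equation*}
We show by induction on $|T|$ that $E_j(T)=o(n)$ for all $j$. The empty set is trivial. For $k\in T$, (\ref{fano}) and the induction hypothesis give
\begin{equation}
\label{inside}
E_k(T)\leq H(X_k^n|Y_k^n)+E_k(T\setminus\{k\})=o(n).
\end{equation}

Now let $j\notin T$ and $M=X_T^n$. Each form in (\ref{form1}) and (\ref{form2}) is $\|Ld\|^2$ for a matrix $L$. Let $g_L$ apply $L$ at each time. For (\ref{form1}), independence of the users gives $e(g_L)=E_k(T)$, which is $o(n)$ by (\ref{inside}). For (\ref{form2}), the $r$th output reduces to $X_{i_r}^n$ plus noise once the earlier inputs are known. The chain rule then gives $e(g_L)\leq\sum_{i\in T}E_i(\{i\})=o(n)$.

Write $q$ as a finite convex combination of such forms. Let $g_0$ apply the row $(h_{ij})_{i\in T}$ at each time. Summing (\ref{dist}) over time verifies the hypothesis of Lemma \ref{lemma5}, so $E_j(T)=e(g_0)=o(n)$.

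Taking $T$ to be the set of all users gives Sato's property, and (\ref{mac}) gives (\ref{cmac}).

\textit{Achievability:} The inequalities (\ref{cmac}) imply (\ref{snd}).
\end{IEEEproof}

For $K=2$, condition (\ref{dist}) is the usual $|h_{ij}|\geq1$. Consider next the symmetric GIC, in which $h_{ij}=a\geq1$ for all $i\neq j$. Define
\begin{equation*}
\kappa=\min\frac{|\sum_{i\in T}d_i|^2}{\sum_{i\in T}|d_i|^2},
\end{equation*}
the minimum being over $|T|\leq K-1$ and nonzero $d\in\prod_{i\in T}\Delta_i$. Thus $\kappa>0$ exactly when any $K-1$ of the constellations are uniquely decodable from their sum. This holds for almost all rotations of any finite constellations.

\begin{corollary}
\label{cor2}
The conclusions of Theorem \ref{thm4} hold for the symmetric $K$-user GIC if $a-1\leq2\kappa a$ or $\kappa a^2\geq1$. If $\kappa\geq1/4$, they hold for all $a\geq1$. If $0<a-1<2\kappa a$, they also hold for all cross gains in a neighbourhood of the symmetric ones.
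\end{corollary}
\begin{IEEEproof}
Let $z=\sum_{i\in T}d_i$. The average of the forms (\ref{form1}), which here are $|az-(a-1)d_k|^2$, is
\begin{equation}
\label{avg}
a^2|z|^2-\frac{a-1}{|T|}\Big(2a|z|^2-(a-1)\sum_{i\in T}|d_i|^2\Big).
\end{equation}
This is at most $a^2|z|^2$ if $a-1\leq2\kappa a$. If $\kappa a^2\geq1$, use (\ref{form2}) with all $\gamma_{rs}=0$. For $\kappa\geq1/4$, the two cases cover $a\leq2$ and $a\geq2$. If $0<a-1<2\kappa a$, then (\ref{dist}) is strict for each of the finitely many nonzero $d$, so it survives small changes of the gains.
\end{IEEEproof}

For almost all rotations and $a$ close to 1, no link of these channels is very strong in the sense of \cite{AR}. Indeed, (\ref{g1}) and (\ref{g2}) then hold at $a=1$, where for uniform inputs
\begin{equation*}
I[X_i;Y_i|\overline{X_i}]-I[X_i;Y_j]=I[X_i;\overline{X_i}|Y_i]>0
\end{equation*}
by Lemma \ref{lemma4}. The left side is continuous in the gains.

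For three users with one-dimensional constellations, the distance condition is exact.

\begin{theorem}
\label{thm5}
Consider the symmetric 3-user GIC with $a\geq1$ and $\cX_i=e^{\mathrm{i}\theta_i}\cX$, where $\cX\subset\mathbb{R}$ is finite. Here $\kappa=1-\max_{i\neq k}|\cos(\theta_i-\theta_k)|$. At any $\sigma^2$, Sato's property, the hypothesis of Theorem \ref{thm4} and the inequality
\begin{equation}
\label{exact}
2\kappa a^2\geq\min\{1,\ a(a-1)\}
\end{equation}
are equivalent. They hold for all $a\geq1$ if and only if the three lines $e^{\mathrm{i}\theta_i}\mathbb{R}$ are pairwise at least $36^\circ$ apart.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

For example, take any PAM rotated by $0^\circ$, $60^\circ$ and $120^\circ$. Then (\ref{cmac}) is the capacity region for every $a\geq1$ and every SNR, as it is for two users.

\section{DISCUSSION}
\label{sec6}
On a regular channel, no code can meet the single-user or two-user bounds of \cite{AR} while leaving a positive rate of interference undecoded. Some exceptional set is unavoidable: it contains the channels with no interference, and channels with exact alignment such as those in \cite{PSP}. Our results do not cover unrestricted Gaussian inputs, for which (\ref{g1}) fails.

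Theorem \ref{thm3} leaves open the mixed regime with a repeated strong interferer, with small output alphabets, or with an optimized input distribution. When (\ref{exact}) fails, we have shown that Sato's property fails, but not that the capacity region exceeds (\ref{cmac}). We do not know whether (\ref{dist}) is necessary for Sato's property with two-dimensional constellations or with $K\geq4$.

\appendix[Proof of Theorem \ref{thm5}]
For a pair of users, say 1 and 2, let $v_1=e^{\mathrm{i}\theta_1}$ and $v_2=\pm e^{\mathrm{i}\theta_2}$, with the sign chosen so that $\rho=\re[v_1^*v_2]\geq0$. Differences have the form $d_i=\delta_iv_i$ with $\delta_i$ real, and
\begin{equation*}
|d_1+d_2|^2=\delta_1^2+\delta_2^2+2\rho\delta_1\delta_2\geq(1-\rho)(\delta_1^2+\delta_2^2).
\end{equation*}
Equality holds at $\delta_1=-\delta_2$, which gives the stated value of $\kappa$. In view of Theorem \ref{thm4}, two implications remain.

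\textit{Sato's property implies (\ref{exact}):} Suppose (\ref{exact}) fails, and let Users 1 and 2 have $\rho=1-\kappa$. We construct a reliable sequence that Receiver-3 does not decode.

User-3 sends a constant. For $i=1,2$, User-$i$ represents the bits 0 and 1 by two points with difference $\delta v_i$, where $\delta>0$ is common to both, and repeats each point $L$ times. At Receiver-1 or Receiver-2, two bit pairs that differ in the intended bit are at squared distance at least $LA$, where
\begin{equation*}
A=\delta^2\min\{1,\ (a-1)^2+2\kappa a\}.
\end{equation*}
At Receiver-3, the pairs $(0,1)$ and $(1,0)$ are at squared distance $LA'$, where $A'=2\kappa a^2\delta^2$. The failure of (\ref{exact}) means that $2\kappa a^2<1$ and $a-1>2\kappa a$. Therefore $A'<A$.

By the union bound, nearest-point detection of the intended bit fails with probability at most $\epsilon=\exp(-LA/(4\sigma^2))$. These errors are independent given the inputs. Take $L$ large. By the Gilbert--Varshamov bound, for all large $m$ there is a binary linear code of length $m$, minimum distance greater than $4\epsilon m$ and rate at least $1-H_2(5\epsilon)\geq1/2$. Let both users employ this code. It corrects $2\epsilon m$ errors, so the sequence is reliable as $m\to\infty$ with $n=Lm$.

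Let $C_1,C_2$ be the two codewords and $Z=C_1\oplus C_2$. Then $Z$ is uniform on the code and independent of $C_1$. At least $m/2$ coordinates of the code are not identically zero, so $Z$ has expected weight at least $m/4$.

Given $Z$, the channel from $C_1$ to Receiver-3 is memoryless, and each position carries at most one bit. A position with $Z_t=1$ is a binary-input Gaussian channel with squared distance $LA'$. If $\eta$ is its maximum-likelihood error probability, its capacity is at most $1-2\eta$, because $H_2(x)\geq2x$ on $[0,1/2]$. Hence
\begin{align*}
H(C_1|Y_3^n)&\geq H(C_1)-I[C_1;Y_3^n|Z]\\
&\geq m\big(\eta/2-H_2(5\epsilon)\big).
\end{align*}
As $L\to\infty$, we have $\ln\eta=-LA'/(4\sigma^2)+o(L)$ and $\ln H_2(5\epsilon)=-LA/(4\sigma^2)+o(L)$. Since $A'<A$, the bound is a positive multiple of $n$ for a large fixed $L$. So Sato's property fails.

\textit{(\ref{exact}) implies (\ref{dist}):} For $|T|=1$, (\ref{dist}) follows from $a\geq1$. Take any pair $T$, say $\{1,2\}$, and note that $1-\rho\geq\kappa$. If $a-1\leq2\kappa a$, use (\ref{avg}).

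Otherwise $a(a-1)>2\kappa a^2$, so (\ref{exact}) gives $2\kappa a^2\geq1$. Then $a(a-1)>1$, and so $a^2>5/2$. For the two orderings of $T$, with $\gamma_{21}=v_2/v_1$ and $\gamma_{21}=v_1/v_2$ respectively, the forms (\ref{form2}) are $\delta_1^2+(\delta_1+\delta_2)^2$ and $\delta_2^2+(\delta_1+\delta_2)^2$. Their average has eigenvalues $5/2$ and $1/2$ on the vectors $(1,1)$ and $(1,-1)$. On the same vectors, $a^2|d_1+d_2|^2$ has eigenvalues
\begin{equation*}
a^2(1+\rho)>5/2\quad\text{and}\quad a^2(1-\rho)\geq\kappa a^2\geq1/2.
\end{equation*}
This proves (\ref{dist}).

\textit{The angle:} The function $\min\{1,a(a-1)\}/(2a^2)$ increases on $[1,(1+\sqrt5)/2]$ and decreases afterwards. Its maximum is $(3-\sqrt5)/4=1-\cos36^\circ$. So (\ref{exact}) holds for all $a\geq1$ exactly when $\kappa\geq1-\cos36^\circ$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{AR} G. Abhinav and B. Sundar Rajan, ``Capacity region of $K$-user discrete memoryless interference channels with a mixed strong-very strong interference,'' arXiv:1102.3140, 2011.
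\bibitem{Car} A. B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{Sa78} H. Sato, ``On the capacity region of a discrete two-user channel for strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{XCC} J. Xu, H. Chen and B. Chen, ``New observations on interference channels under strong/very strong interference,'' in \emph{Proc. IEEE GLOBECOM}, 2010.
\bibitem{Sa81} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{CoE} M. H. M. Costa and A. El Gamal, ``The capacity region of the discrete memoryless interference channel with strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
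\bibitem{KnS} F. Knabe and A. Sezgin, ``Achievable rates in two-user interference channels with finite inputs and (very) strong interference,'' arXiv:1008.3035, 2010.
\bibitem{AbR} G. Abhinav and B. Sundar Rajan, ``Two-user Gaussian interference channel with finite constellation input and FDMA,'' arXiv:1010.0316, 2010.
\bibitem{SVP} L. Sankar, J. Vondrak and H. V. Poor, ``$K$-user fading interference channels: The ergodic very strong case,'' arXiv:0910.4874, 2009.
\bibitem{SJVJ} S. Sridharan, A. Jafarian, S. Vishwanath and S. A. Jafar, ``Capacity of symmetric $K$-user Gaussian very strong interference channels,'' arXiv:0808.2314, 2008.
\bibitem{PSP} A. Padakandla, A. G. Sahebi and S. S. Pradhan, ``An achievable rate region for the 3-user interference channel based on coset codes,'' arXiv:1403.4583, 2014.
\bibitem{Far} R. K. Farsani, ``The $K$-user interference channel: Strong interference regime,'' arXiv:1207.3045, 2012.
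\bibitem{ChS} A. Chaaban and A. Sezgin, ``The capacity region of the 3-user Gaussian interference channel with mixed strong-very strong interference,'' arXiv:1010.4911, 2010.
\bibitem{BPS} R. Bustin, H. V. Poor and S. Shamai, ``The effect of maximal rate codes on the interfering message rate,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{PoW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{EGN} A. El Gamal, A. Gohari and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139, 2021.
\bibitem{PaP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{AiL} G. Aishwarya and D. Li, ``The Kneser--Poulsen phenomena for entropy,'' arXiv:2409.03664, 2024.
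\bibitem{HaR} J. Harshan and B. Sundar Rajan, ``On two-user Gaussian multiple access channels with finite input constellations,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{BEK} B. Bandemer, A. El Gamal and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\end{thebibliography}
\end{document}
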